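\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}:\par}

\begin{document}
\title{Secret Binding by Permutations: A Short Proof of the Capacity Region of Identification Systems Under Noisy Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka and Yagi (2019) determined the capacity region of identification, secrecy, template, and privacy-leakage rates for biometric identification with chosen secret, where the source and the two measurement channels are memoryless with finite alphabets. We give a short and self-contained proof of their theorem. The encoder permutes the enrolled sequence according to the secret key, quantizes it, and stores the result. Since permuting an i.i.d.\ sequence does not change its distribution, the template is exactly independent of the key. The proof therefore needs no binning, no key generation, no one-time pad, and no estimate of the secrecy-leakage. In the converse, the privacy-leakage bound follows in one step from the sum-rate bound. As a by-product, the whole region is achievable with zero secrecy-leakage by a deterministic encoder.
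\end{abstract}

\section{Introduction}

A biometric identification system (BIS) keeps a template for each enrolled individual and has to recognize one of them from a fresh, noisy measurement. Its information theoretic study began with O'Sullivan and Schmid \cite{OS} and Willems et al.\ \cite{WKGL}, and Tuncel \cite{Tuncel} found the trade-off between the number of individuals and the size of a template.

In the chosen-secret model (CS-BIS), each template also binds a key, which must be recoverable from the fresh measurement but not from the template alone. For one individual, key rate and privacy-leakage were studied by Ignatenko and Willems \cite{IW09} and Lai et al.\ \cite{LHP}, and under noisy enrollment by G\"unl\"u and Kramer \cite{GK}. Many individuals were treated in \cite{IW15} under noiseless enrollment. Yachongka and Yagi \cite{YY} obtained the capacity region with many individuals, noisy enrollment, and a constraint on the template rate.

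The proof in \cite{YY} uses two auxiliary random variables (RVs) and rests on the analysis of the generated-secret model in \cite{YYG}. The same authors later gave proofs with one auxiliary RV \cite{YYC}, \cite{YYS}, and extended the theorem to systems with two keys \cite{YYB}. The proof in \cite{YYS} uses output statistics of random binning \cite{OSRB} and yields strong secrecy. In \cite{GK}, \cite{YY}, and \cite{YYS} alike, the direct part first generates an auxiliary key by binning. It then shows that this key is almost uniform and almost independent of the bin index, and finally uses it as a one-time pad for the chosen key.

We show that this route can be avoided. The key $s$ selects a permutation $\pi_s$ of the coordinates, and the template is $q(\pi_s y^n)$, where $y^n$ is the enrolled sequence and $q$ is an ordinary quantizer. The proof is simplified in three ways.
\begin{enumerate}
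\item Secrecy holds by symmetry, for every quantizer and every choice of the permutations.
\item The privacy-leakage is that of the quantizer minus the key length, up to a Fano term. Every entropy is computed for a fixed code, so no conditioning on random codebooks, common randomness, or selection lemma is needed.
\item In the converse, one use of Fano's inequality gives both the sum-rate and the privacy-leakage bounds.
\end{enumerate}
The only outside facts used are the law of large numbers, basic properties of entropy \cite{CT}, and the form of a vertex of a polytope.

Several ingredients have precedents. Keyed scrambling of a biometric is a standard device in cancelable biometrics \cite{RCB}, and the key selects a quantizer in the scheme of Linnartz and Tuyls \cite{LT}. Permutations are used to build channel codes in \cite{AD} and secure lossy source codes in \cite{WM}. Lemma~\ref{lem:q} below is a standard covering argument, with a device that goes back to Wyner \cite{Wyner} and an entropy estimate as in \cite{GK}, \cite{YYS}. The auxiliary RV in the converse is that of \cite{YY}. Our contribution is to show that keyed permutations of one quantizer attain the entire region, together with the shorter argument that results.

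Sect.~\ref{sec:model} describes the model, and Sect.~\ref{sec:main} states the theorem. The proof is in Sect.~\ref{sec:proof}, and Sect.~\ref{sec:end} concludes.

\section{Notation and Model Descriptions}\label{sec:model}

\subsection{Notation}

All alphabets are finite, logarithms have base two, and $[1,M]=\{1,\dots,M\}$. We write $a^t=(a_1,\dots,a_t)$, and $P^n$ for the $n$-fold product of a distribution or channel $P$. Conditional distributions given null events are fixed arbitrarily. For a permutation $\pi$ of $[1,n]$, let $\pi a^n=(a_{\pi(1)},\dots,a_{\pi(n)})$. The \emph{type class} of $a^n$ is the set of its rearrangements. The set $\mathcal A^n$ splits into at most $(n+1)^{|\mathcal A|}$ type classes.

We use Fano's inequality in the following form. Suppose that an RV $A\in\mathcal A$ lies, with probability at least $1-p$, in a set that is determined by $B$ and has at most $N\ge1$ elements. Conditioning on the indicator of this event gives
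\begin{equation}
H(A|B)\le 1+\log N+p\log|\mathcal A|. \label{fano}
\end{equation}

\subsection{Model Descriptions}

The model is that of \cite{YY}. Fix $P_{XYZ}=P_XP_{Y|X}P_{Z|X}$.

\step{(I) Enrollment Phase}
Individual $i\in[1,M_I]$ has bio-data $X_i^n\sim P_X^n$, which the encoder sees as $Y_i^n$ through $P_{Y|X}^n$. The key $S(i)$ is uniform on $[1,M_S]$ and independent of $(X_i^n,Y_i^n)$. Different individuals are independent. An encoder $f$ produces the templates $J(i)=f(Y_i^n,S(i))\in[1,M_J]$, which form the database $\mathbf J=(J(1),\dots,J(M_I))$.

\step{(II) Identification Phase}
The bio-data $X_W^n$ of an unknown individual $W$ is measured as $Z^n$ through $P_{Z|X}^n$, with fresh noise. The index $W$ is independent of the enrollment, and no prior is assumed for it. A decoder outputs $(\widehat W,\widehat S)=g(Z^n,\mathbf J)$.

\section{Definitions and Main Results}\label{sec:main}

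\begin{definition}\label{def}
A tuple $(R_I,R_S,R_J,R_L)$ with $R_I,R_S\ge0$ is \emph{achievable} if, for every $\delta>0$ and all large $n$, some pair $(f,g)$ satisfies, for every $i\in[1,M_I]$,
\begin{align}
\Pr\{(\widehat W,\widehat S)\ne(i,S(i))\mid W=i\}&\le\delta,\label{err}\\
\log M_I&\ge n(R_I-\delta),\label{ri}\\
\log M_S&\ge n(R_S-\delta),\label{rs}\\
\log M_J&\le n(R_J+\delta),\label{rj}\\
I(X_i^n;J(i))&\le n(R_L+\delta),\label{rl}\\
I(S(i);J(i))&\le n\delta.\label{sec}
\end{align}
The capacity region $\mathcal R$ is the closure of the set of achievable tuples.
\end{definition}

Let $\mathcal A_1$ be the set of tuples with $R_I,R_S\ge0$ such that
\begin{align}
R_I+R_S&\le I(Z;U),\nonumber\\
R_J&\ge I(Y;U),\label{region}\\
R_L&\ge I(X;U)-I(Z;U)+R_I\nonumber
\end{align}
for some $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$.

\begin{theorem}\label{thm}
For the CS-BIS model of Sect.~\ref{sec:model}, $\mathcal R=\mathcal A_1$. Moreover, every tuple in $\mathcal A_1$ is achievable with \eqref{sec} replaced by $I(S(i);J(i))=0$.
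\end{theorem}

\begin{remark}
The first assertion is \cite[Theorem 1]{YY}. The second strengthens the bound $I(S(i);J(i))\le\delta$ of \cite{YYS}, and we are not aware of an earlier proof of it.
\end{remark}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Achievability (Direct) Part}

Fix a tuple in $\mathcal A_1$ and an RV $U$ satisfying \eqref{region}. Given $\delta>0$, put $\epsilon=\delta/6$. All limits in this part are taken as $n\to\infty$.

\step{Overview}
We first construct a quantizer, which involves neither keys nor multiple individuals. We then bind the key by permuting the input of the quantizer. This second step rests on the following fact, valid for every permutation $\pi$ when $(X^n,Y^n,Z^n)\sim P_{XYZ}^n$:
\begin{equation}
(\pi X^n,\pi Y^n,\pi Z^n)\sim P_{XYZ}^n. \label{sym}
\end{equation}

\step{Parameter Settings}
Put $\beta=2^{-n(I(Z;U)-\epsilon)}$ and
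\begin{align*}
M_I&=\lceil 2^{n(R_I-2\epsilon)}\rceil,\\
M_S&=\lceil 2^{n(I(Z;U)-R_I-2\epsilon)}\rceil,\\
M_J&=\lceil 2^{n(I(Y;U)+2\epsilon)}\rceil.
\end{align*}
Since $\lceil a\rceil\lceil b\rceil-1\le ab+a+b$ for $a,b>0$, and $0\le R_I\le I(Z;U)$, we have
\begin{equation}
(M_IM_S-1)\beta\le 3\cdot2^{-n\epsilon}. \label{count}
\end{equation}

\begin{lemma}\label{lem:q}
Let $(X^n,Y^n,Z^n)\sim P_{XYZ}^n$. There are maps $q:\mathcal Y^n\to[1,M_J]$ and sets $\mathcal D_1,\dots,\mathcal D_{M_J}\subseteq\mathcal Z^n$ such that
\begin{align}
&\Pr\{Z^n\in\mathcal D_{q(Y^n)}\}\to1,\label{qa}\\
&P_Z^n(\mathcal D_j)\le\beta\quad\text{for every }j,\label{qb}\\
&I(X^n;q(Y^n))\le n(I(X;U)+3\epsilon)+o(n).\label{qc}
\end{align}
\end{lemma}

\begin{proof}
Let $U^n$ be the output of $P_{U|Y}^n$ with input $Y^n$. Put $N=2^{n(H(Y|X,U)+\epsilon)}$ and
\begin{align*}
\mathcal D(u^n)&=\{z^n:P_Z^n(z^n)\le\beta P_{Z|U}^n(z^n|u^n)\},\\
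\mathcal L(x^n,u^n)&=\{y^n:P_{Y|XU}^n(y^n|x^n,u^n)\ge1/N\}.
\end{align*}
Summing the defining inequalities gives $P_Z^n(\mathcal D(u^n))\le\beta$ and $|\mathcal L(x^n,u^n)|\le N$. Let $d(y^n,u^n)$ be the probability, given $Y^n=y^n$, that $Z^n\notin\mathcal D(u^n)$ or $y^n\notin\mathcal L(X^n,u^n)$. Since $U^n-Y^n-(X^n,Z^n)$, the mean $\eta_n=\mathbb E\,d(Y^n,U^n)$ is the probability that $Z^n\notin\mathcal D(U^n)$ or $Y^n\notin\mathcal L(X^n,U^n)$. Thus $\eta_n\to0$ by the law of large numbers.

Call $u^n$ \emph{good} for $y^n$ if $d(y^n,u^n)\le\sqrt{\eta_n}$ and
\[
P_{U|Y}^n(u^n|y^n)\le2^{n(I(Y;U)+\epsilon)}P_U^n(u^n).
\]
Let $p(y^n)$ be the probability that $U^n$ is good for $y^n$, given $Y^n=y^n$. Markov's inequality and the law of large numbers give $\mathbb E\,p(Y^n)\to1$. A word drawn from $P_U^n$ is good for $y^n$ with probability at least $p(y^n)2^{-n(I(Y;U)+\epsilon)}$. Hence, if $M_J$ words are drawn independently, the probability that none is good for $Y^n$ is at most
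\[
\Pr\{p(Y^n)<1/2\}+\exp(-2^{n\epsilon}/2)\to0.
\]
Fix words $u^n(1),\dots,u^n(M_J)$ that do at least as well as this average. Let $q(y^n)$ be the first index of a word good for $y^n$, or $1$ if there is none. Put $\mathcal D_j=\mathcal D(u^n(j))$, so that \eqref{qb} holds.

With $Q=q(Y^n)$ we have $\mathbb E\,d(Y^n,u^n(Q))\to0$. This gives \eqref{qa}, and it shows that $Y^n\in\mathcal L(X^n,u^n(Q))$ with probability tending to one. Since $Q$ is a function of $Y^n$, \eqref{fano} yields
\begin{align*}
I(X^n;Q)&=H(Q)-H(Y^n|X^n)+H(Y^n|X^n,Q)\\
&\le\log M_J-nH(Y|X)+\log N+o(n)\\
&=n\big(I(Y;U)-I(Y;U|X)+3\epsilon\big)+o(n).
\end{align*}
This is \eqref{qc}, because $X-Y-U$.
\end{proof}

\step{Random Code Generation}
Fix $q$ and the sets $\mathcal D_j$ of Lemma~\ref{lem:q}. Draw permutations $\pi_1,\dots,\pi_{M_S}$ of $[1,n]$ independently and uniformly. They are part of the public code.

\step{Encoding (Enrollment)}
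The encoder is
\[
f(y^n,s)=q(\pi_sy^n).
\]

\step{Decoding (Identification)}
Say that $(i,s)$ \emph{matches} if $\pi_sZ^n\in\mathcal D_{J(i)}$. The decoder outputs the first matching pair, or $(1,1)$ if there is none.

\step{Analysis of Error Probability}
Let $W=w$. An error implies the event $\mathcal E$ that $(w,S(w))$ does not match or some other pair does. Condition on $S(w)=s_0$ and average over the permutations. There are three kinds of pairs.
\begin{enumerate}
\item The pair $(w,s_0)$ matches with probability tending to one, by \eqref{sym} and \eqref{qa}.
\item Let $i\ne w$. Given the permutations, $\pi_sZ^n$ has law $P_Z^n$ and is independent of $J(i)$. By \eqref{qb}, $(i,s)$ matches with probability at most $\beta$.
\item Let $s\ne s_0$. Then $\pi_s$ is independent of $(Z^n,J(w))$. Given $Z^n=z^n$ and $J(w)=j$, the sequence $\pi_sz^n$ is uniform on the type class $\mathcal T$ of $z^n$. Since $P_Z^n$ is constant on $\mathcal T$, the pair $(w,s)$ matches with probability
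\[
\frac{P_Z^n(\mathcal D_j\cap\mathcal T)}{P_Z^n(\mathcal T)}\le\frac{\beta}{P_Z^n(\mathcal T)}.
\]
The class $\mathcal T$ occurs with probability $P_Z^n(\mathcal T)$, so the average over $(Z^n,J(w))$ is at most $(n+1)^{|\mathcal Z|}\beta$.
\end{enumerate}
These bounds do not depend on $s_0$. By the union bound and \eqref{count},
\[
\Pr\{\mathcal E\}\le o(1)+3(n+1)^{|\mathcal Z|}2^{-n\epsilon}\to0.
\]
From now on, fix permutations that do at least as well as this average. For fixed permutations, $\Pr\{\mathcal E\}$ is the same for every $w$, because the individuals are i.i.d. Hence \eqref{err} holds for large $n$.

\step{Analyses of Identification, Secrecy, and Template Rates}
The parameter settings and \eqref{region} give \eqref{ri}--\eqref{rj} for large $n$.

\step{Analysis of Secrecy-Leakage}
Fix an individual $w$, take $W=w$, and write $X^n,Y^n,S,J$ for $X_w^n,Y_w^n,S(w),J(w)$. By \eqref{sym}, the law of $q(\pi_sY^n)$ does not depend on $s$. Therefore $I(S;J)=0$.

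\step{Analysis of Privacy-Leakage Rate}
Since $S$ is independent of $X^n$, \eqref{sym} also gives
\[
I(X^n;J,S)=I(\pi_SX^n;q(\pi_SY^n)|S)=I(X^n;q(Y^n)).
\]
Subtracting $I(X^n;S|J)=\log M_S-H(S|X^n,J)$, we obtain the identity
\[
I(X^n;J)=I(X^n;q(Y^n))-\log M_S+H(S|X^n,J).
\]
Given $(X^n,J)$, the key $S$ is independent of $(Z^n,\mathbf J)$. So $H(S|X^n,J)\le H(S|Z^n,\mathbf J)$, which is $o(n)$ by \eqref{fano}, as the error probability vanishes. By \eqref{qc} and the choice of $M_S$,
\[
\tfrac1nI(X^n;J)\le I(X;U)-I(Z;U)+R_I+5\epsilon+o(1).
\]
Thus \eqref{rl} holds for large $n$. This proves that every tuple in $\mathcal A_1$ is achievable with zero secrecy-leakage.

\subsection{Converse Part}

We begin with the usual single-letterization.

\begin{lemma}\label{lem:u}
Let $(X^n,Y^n,Z^n)\sim P_{XYZ}^n$, let $S$ be a finite-valued RV independent of this triple, and let $K$ be a function of $(Y^n,S)$. There is an RV $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$ such that
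\begin{gather*}
I(Z^n;K)=nI(Z;U),\\
I(X^n;K)\ge nI(X;U),\qquad I(Y^n;K)\ge nI(Y;U).
\end{gather*}
\end{lemma}

\begin{proof}
Let $T$ be uniform on $[1,n]$ and independent of everything else. Put $U=(K,Z^{T-1},T)$ and $(X,Y,Z)=(X_T,Y_T,Z_T)$. Given $Y_t$, the pair $(X_t,Z_t)$ is independent of $(Y^n,S,Z^{t-1})$, so $Z-X-Y-U$. Let $A$ be any of $X,Y,Z$. Given $A^{t-1}$, the sequence $Z^{t-1}$ is independent of $(A_t,Y^n,S)$, and hence of $(A_t,K)$. As $A^n$ is i.i.d.,
\begin{align*}
I(A^n;K)&=\sum_{t=1}^nI(A_t;K,A^{t-1},Z^{t-1})\\
&\ge\sum_{t=1}^nI(A_t;K,Z^{t-1})=nI(A;U),
\end{align*}
with equality for $A=Z$.

To reduce $\mathcal U$, keep $P_{Y|U}$ and $P_{XZ|Y}$ fixed and vary the weights $P_U(u)\ge0$. Preserving $P_Y$, $H(X|U)$, and $H(Z|U)$ imposes $|\mathcal Y|+2$ linear equations, which define a nonempty polytope. The linear function $H(Y|U)$ is maximized at a vertex, and a vertex has at most $|\mathcal Y|+2$ nonzero weights. Passing to it preserves $I(X;U)$ and $I(Z;U)$ and does not increase $I(Y;U)$.
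\end{proof}

Take an achievable tuple, $\delta\in(0,1)$, and a code of length $n\ge1/\delta$ satisfying Definition~\ref{def}. Let $W$ be uniform on $[1,M_I]$, so that the error probability is at most $\delta$. Write $X^n,Y^n,S,J$ for the variables of individual $W$. The tuple $(X^n,Y^n,Z^n,S,J)$ has the same law for every value of $W$, and it is independent of the pair formed by $W$ and the list of the other templates. Apply Lemma~\ref{lem:u} to $K=(J,S)$.

\step{Analysis of Identification and Secrecy Rates}
The independence just noted gives $I(W,S;\mathbf J)=I(S;J)$ and $I(Z^n;W,S,\mathbf J)=I(Z^n;K)$. By \eqref{fano} and \eqref{sec},
\begin{align*}
(1-\delta)\log(M_IM_S)&\le1+I(W,S;\mathbf J,Z^n)\\
&\le1+I(W,S;\mathbf J)+I(Z^n;W,S,\mathbf J)\\
&\le n(I(Z;U)+2\delta).
\end{align*}
Put $\gamma=\delta(2+\log|\mathcal Z|)/(1-\delta)$. Since $I(Z;U)\le\log|\mathcal Z|$,
\begin{equation}
\log M_I+\log M_S\le n(I(Z;U)+\gamma). \label{c1}
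\end{equation}

\step{Analysis of Template Rate}
Since $S$ is independent of $Y^n$,
\begin{equation}
\log M_J\ge I(Y^n;J|S)=I(Y^n;K)\ge nI(Y;U). \label{c2}
\end{equation}

\step{Analysis of Privacy-Leakage Rate}
Revealing the key adds at most $\log M_S$ bits, and \eqref{c1} bounds this amount:
\begin{align}
I(X^n;J)&\ge I(X^n;K)-\log M_S\nonumber\\
&\ge n\big(I(X;U)-I(Z;U)-\gamma\big)+\log M_I. \label{c3}
\end{align}

\medskip
By \eqref{ri}--\eqref{rl} and \eqref{c1}--\eqref{c3}, the tuple satisfies each inequality of \eqref{region} to within $\gamma+2\delta$, which tends to zero with $\delta$. The channels $P_{U|Y}$ with $|\mathcal Y|+2$ output letters form a compact set, on which the three mutual informations are continuous. Letting $\delta\downarrow0$ along a sequence on which the channels converge shows that the tuple lies in $\mathcal A_1$. The same compactness shows that $\mathcal A_1$ is closed. Hence $\mathcal R\subseteq\mathcal A_1$, and Theorem~\ref{thm} is proved.\hfill$\square$

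\section{Conclusion and Future Works}\label{sec:end}

For memoryless sources and channels on finite alphabets, the capacity region of the CS-BIS model is attained by a single quantizer whose input is permuted according to the key. This gives a short proof of the theorem of \cite{YY} and shows that zero secrecy-leakage costs nothing in rate. Our decoder searches through all pairs of an individual and a key. It would be interesting to find structured permutations and quantizers that attain the region with efficient decoding.

\end{document}
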